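# Ternary Labels Are Optimal for Stable Clustering with Softmax Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** With hard attention, a transformer layer of embedding size $d+\lceil\log_2k\rceil$ can execute an iteration of Lloyd's algorithm for $k$-means in $d$ dimensions. We ask what size is needed to keep Lloyd's guarantee that the loss never increases, when the head that moves the centers is an ordinary softmax and one set of weights must serve every number of points. The answer is $d+(1+o(1))\log_3k$. First, we construct a layer of size $d+\lceil\log_3k\rceil+2$, with hard assignment and softmax averaging, that never increases the loss and converges to a fixed point of Lloyd's algorithm. Next, we prove that size $d+\log_3k-O(\sqrt{\log k})$ is necessary for any such layer that makes progress on the easiest tasks. This holds for all labels and weights, with no limit on norm or precision. With only $(1-\varepsilon)\log_3k$ extra coordinates, iterating the layer can multiply the loss by $k^{\Omega(\varepsilon^2)}$. Finally, we extend the lower bound to arbitrary nonlinear encoders of the points.

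## 1 Softmax Attention Can Break Lloyd's Guarantee

Given points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, the $k$-means problem asks for centers $C=(c_1,\dots,c_k)$ that minimize
$$
\mathcal L(X,C)=\sum_{i=1}^n\min_{j\in[k]}\|x_i-c_j\|^2 .
$$
Lloyd's algorithm [9] repeatedly assigns every point to its nearest center and moves every center to the mean of its points. It need not find a good solution, but it never makes the current one worse.

Clarkson et al. [3] showed that one transformer layer can execute one Lloyd iteration. They append a one-hot cluster label to each center, which gives embedding size $d+k$. Park et al. [10] reduced the size to $d+\lceil\log_2k\rceil$ by writing the labels in binary. Both constructions use hard attention. Park et al. ask whether the extra coordinates are necessary, and whether the geometry of binary labels has side effects at finite temperature [10, Appendix A].

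With hard attention this geometry plays no role. The proof in [10] uses only that the labels are distinct, so a single coordinate would do. With softmax averaging, every center attends to every point, and a large enough cluster dominates the attention of all centers. We show that the label geometry then decides whether the loss can be kept from increasing.

**Contributions.** We work in the architecture of [10], with $m$ label coordinates.

- We construct a layer with softmax averaging and $m=\lceil\log_3k\rceil+2$ that never increases the loss. It needs no margin, no balance between clusters and no bound on $n$ (Theorem 2.1).
- We prove a lower bound with the same leading term for all labels and weights. It holds even if the loss may grow by a factor $k^{o(1)}$ (Theorem 3.1).
- We show that nonlinear encoding of the points does not remove the obstruction, which lies in the dimension of the attention keys (Theorem 4.1).

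So the $\log_2k$ extra coordinates of [10] can be reduced by the factor $\log_23\approx1.585$, and asymptotically no further. Both bounds come from one inequality on triples of labels, a relaxed form of the antipodality condition of Danzer and Grünbaum [4].

**Notation.** We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A configuration $e=(e_1,\dots,e_k)$ is treated as a vector in $\mathbb R^{dk}$. For $N\in(0,\infty)^k$ we put $\|e\|_N^2=\sum_jN_j\|e_j\|^2$, and use the same symbol for the induced operator norm. The all-ones vector is $\mathbf 1$. Throughout, $d\ge1$ and $k\ge2$.

## 2 Keeping the Guarantee with Ternary Labels

We use the layer of [10], but allow arbitrary labels and a separate temperature for each head.

**Definition 2.1 (Layer).** Fix labels $b_1,\dots,b_k\in\mathbb R^m$. The tokens are $\bar x_i=(x_i,0)$ and $\bar c_j=(c_j,b_j)$ in $\mathbb R^{d+m}$. Head $\mu\in[4]$ has square matrices $Q_\mu,K_\mu,V_\mu$ and an inverse temperature $\gamma_\mu\in(0,\infty]$. On a query $z$ and tokens $Z=(z_r)$ it returns
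$$
\mathcal A_\mu(z;Z)=\sum_r\pi_rV_\mu z_r,\qquad \pi_r\propto\exp\big(-\gamma_\mu\|Q_\mu z-K_\mu z_r\|^2\big).
$$
If $\gamma_\mu=\infty$, the head is *hard* and $\pi$ is uniform on the minimizers of the distance. The layer computes
$$
z_i=\bar x_i+\mathcal A_1(\bar x_i;\bar C)+\mathcal A_2(\bar x_i;\bar X).
$$
Its $j$th output $F(X,C)_j$ consists of the first $d$ coordinates of
$$
\bar c_j+\mathcal A_3(\bar c_j;Z)+\mathcal A_4(\bar c_j;\bar C).
$$
The layer is *soft-averaging* if $\gamma_3<\infty$.

A *run* is the sequence $C^{(t+1)}=F(X,C^{(t)})$. The inputs are embedded afresh at each step, as in the multi-step procedure of [10]. A task $(X,C)$ is *tie-free* if every point has a unique nearest center. Points may repeat and clusters may be empty.

**Definition 2.2 (Stability and progress).** Let $A\ge1$ and $0<\eta\le1$.

- A layer is *$A$-stable* if $\mathcal L(X,C^{(t)})\le A\,\mathcal L(X,C^{(0)})$ for all $n$, all $t$ and all runs that are tie-free before time $t$. A $1$-stable layer is *monotone*.
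- A layer has *progress $\eta$* if $\|F(X,C)-X\|\le(1-\eta)\|C-X\|$ whenever $n=k$ and each $c_j$ is the unique nearest center of $x_j$.

The second condition excludes layers that do nothing. It concerns only tasks with one point per cluster, which Lloyd's algorithm solves in one step. Lloyd's iteration is monotone and has progress $1$.

**Theorem 2.1.** *For all $d$ and $k$ there is a soft-averaging layer with $m=\lceil\log_3k\rceil+2$ that is monotone and has progress $1/2$. Each of its tie-free runs converges to a fixed point of Lloyd's algorithm. The same conclusions hold*

1. *with the binary labels of [10], $m=\lceil\log_2k\rceil$ and $\gamma_3=2\ln(4m)$;*
2. *for each fixed integer $p\ge1$, with $m\le(1+2/p)\log_3k+p+2$ and $\gamma_3=O_p(\log m)$.*

*In all cases $\gamma_1=\infty$, and the matrices are diagonal with entries in $\{-1,0,1\}$.*

Here a fixed point is a configuration that has a nearest-center assignment in which every nonempty cluster has its center as its mean.

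The weights of [10] do not have these properties when $\gamma_3<\infty$. They average positions, so a heavy cluster pulls the other centers away from even a zero-loss solution. Our layer averages residuals instead. Head 1 subtracts from each point its nearest center and attaches that center's label. Let cluster $l$ have $N_l$ points, whose residuals sum to $g_l$. Head 3 then performs
$$
c_j\ \leftarrow\ c_j+\frac{\sum_lh_{jl}\,g_l}{\sum_lh_{jl}N_l},\tag{1}
$$
where $h_{jl}>0$ is the weight that center $j$ gives to label $l$, scaled so that $h_{jj}=1$. For $h=I$ this is Lloyd's step written as a preconditioned gradient step [1].

We show that (1) is monotone, whatever the cluster sizes, if the ratios
$$
\frac{h_{jl}^2\,h_{ls}}{h_{js}}\qquad(j\ne l,\ s\in[k])\tag{2}
$$
are small. For binary labels this follows from the triangle inequality for Hamming distance. For the grid $\{-1,0,1\}^p$ with dot-product scores the ratios are at most $1$, with many cases of equality. A perturbation into one more dimension makes all the inequalities strict. The proof is in Appendix B.

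## 3 Understanding Why Shorter Labels Fail

Either condition in Definition 2.2 is easy to meet alone. The identity map is monotone, and (1) with scalar labels $b_j=j$ and large $\gamma_3$ has progress close to $1$. Together they force logarithmically many coordinates.

**Theorem 3.1.** *Suppose that a soft-averaging layer with $m$ label coordinates is $A$-stable and has progress $\eta$, even if only on tasks in $[0,1]^d$. Then for every $\lambda>0$,*
$$
k\ \le\ \frac{10^4(m+2)^2}{\eta^4}\;e^{2\lambda}\left(3+\frac{\ln(49A)}{\lambda}\right)^{m}.\tag{3}
$$

The theorem assumes nothing about the labels, the twelve matrices or the roles of the heads. Heads 1, 2 and 4 may be hard or soft. The bound does not involve $d$, so data coordinates cannot stand in for label coordinates.

**Corollary 3.2.** *The least $m$ that admits a monotone soft-averaging layer with progress $1/2$ satisfies*
$$
\log_3k-O(\sqrt{\log k})\ \le\ m\ \le\ \lceil\log_3k\rceil+2 .
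$$
*Moreover, fix $\eta,\varepsilon>0$ and let $k$ be large. Every $A$-stable soft-averaging layer with progress $\eta$ has*

- *$A\ge k^{\varepsilon^2/4}$ if $m\le(1-\varepsilon)\log_3k$;*
- *$A\ge\exp(\Omega(k^{1/m}))$ if $m\ge1$ is fixed.*

*Proof.* Use $(3+x)^m\le3^me^{mx/3}$ in (3), with $\lambda=\sqrt{m\ln(49A)/6}$, or with $\lambda\to0$ if $m=0$. This gives
$$
\ln k\le m\ln3+2\sqrt{m\ln(49A)}+\ln\big(10^4(m+2)^2\eta^{-4}\big).
$$
Together with Theorem 2.1, this yields the displayed bounds. It also yields the first item, because $\ln3>1$. For the second item take $\lambda=1$ in (3). ∎

The mechanism involves a heavy cluster $s$ and two light clusters $j$ and $l$. The heavy cluster dominates the softmax denominators, so it slows each light center by a factor that depends on the labels. If it slows $l$ much more than $j$, then $l$ keeps its residual for many steps. During those steps, the small attention that $j$ pays to cluster $l$ drags $c_j$ away from its own points.

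We prove that stability therefore bounds an analogue of (2) by $49A$ on a large subset of the clusters. After taking logarithms, this says that for each pair of keys, the whole key set lies in a slab about twice as wide as the pair's separation across it. A volume argument allows only about $3^m$ such keys. Appendix C reduces an arbitrary layer to a linear model, and Appendix D proves the bound for that model.

## 4 Probing the Lower Bound Beyond This Architecture

One could try to save coordinates by encoding each point with feed-forward blocks or further cross-attention layers. Such models are covered by the general form
$$
F(X,C)_j=R_j(C)+\sum_i\pi_{ji}\,v(x_i,C),\qquad
\pi_{ji}\propto\exp\big(\langle q_j(C),\kappa(x_i,C)\rangle+\psi(x_i,C)\big).\tag{4}
$$
Here $R_j,q_j,\kappa,\psi,v$ are arbitrary functions, and the queries $q_j$ and keys $\kappa$ take values in $\mathbb R^D$. Both dot-product and distance scores have this form.

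**Theorem 4.1.** *Let $C^*\in(0,1)^{d\times k}$ consist of distinct centers. Suppose that $R_j,q_j$ are differentiable at $C^*$, and that $\kappa,\psi,v$ are differentiable at every $(c_l^*,C^*)$. If the map (4) is $A$-stable and has progress $\eta$, then (3) holds with $D$ in place of $m$.*

The proof uses only tasks whose points and centers are close to the centers of $C^*$. The obstruction is thus present around any one such configuration, however well separated.

The hard assignment head in Theorem 2.1 is also unavoidable.

**Proposition 4.2.** *A soft-averaging layer that is $A$-stable for some $A$ and has positive progress must have $m\ge1$ and $\gamma_1=\infty$.*

## 5 Discussion

The closest works are [3] and [10], which supply the architecture and give upper bounds on its size with hard attention. He et al. [7] and Chen et al. [2] construct transformers that approximate Lloyd's algorithm or EM. Felix Arredondo et al. [5] show that soft iterates follow Lloyd's iterates while a margin persists. Theorem 2.1 instead gives exact descent of the unsmoothed loss without a margin, but it does not reproduce Lloyd's trajectory.

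Softmax attention with bounded logits is known to disperse on long inputs [12], and a length-dependent temperature can recover hard attention [14]. Our results identify when descent survives this dispersion. Lower bounds on embedding size commonly trade it against precision [11] or weight magnitude [15], while Theorem 3.1 involves neither. We know of no earlier width bound that is derived from stability under iteration.

Several ideas are borrowed. Attention over residuals appears in constructions for in-context gradient descent [13]. The volume argument is that of Danzer and Grünbaum [4], with a different ratio. Our perturbation of the ternary grid adapts the method by which Gerencsér and Harangi [6] turn the vertices of a cube into an acute set. Passing from bounded powers to a bounded resolvent is the elementary direction of the Kreiss matrix theorem [8].

**Conclusion.** With softmax averaging, stable clustering requires $(1+o(1))\log_3k$ label coordinates, and that many suffice. Binary labels are within a constant factor of optimal once the layer averages residuals. Appendix A describes the limits of these statements.

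# Appendix

## A Limitations

- The results concern expressivity, and we prove nothing about training. By Proposition 4.2, the fully soft layers trained in [10] cannot meet both conditions of Definition 2.2 at any width.
- The tasks in the lower bounds have small initial loss and very unequal cluster sizes. For Theorem 3.1, though not for Theorem 4.1, they also have small diameter. We do not bound the number of points or iterations.
- Unbounded $n$ is essential. For $n\le n_0$, scalar labels with $\gamma_3=\frac12\ln n_0+O(1)$ give a monotone layer. To see this, sum only over nonempty clusters in the proof of Lemma B.1 and use $M_l/M_j\le n_0$.
- The lower bounds do not cover several averaging heads, or a nonlinear block after the averaging head.
- An additive gap of $O(\sqrt{\log k})$ remains. We give no useful bound on $\gamma_3$ for the layer with exactly $\lceil\log_3k\rceil+2$ label coordinates.

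## B Averaging Residuals Never Increases the Loss

Set $\gamma_1=\infty$ and
$$
Q_1=K_1=V_3=\operatorname{diag}(I_d,0),\qquad V_1=\operatorname{diag}(-I_d,I_m),\qquad V_2=V_4=0 .
$$
The other matrices of heads 2 and 4 are zero. The matrices $Q_3,K_3$ will be projections onto sets of label coordinates. On a tie-free task, a point with nearest center $c_l$ becomes $z_i=(x_i-c_l,b_l)$. The layer therefore performs (1), with
$$
h_{jl}\propto\exp\big(-\gamma_3\|Q_3(0,b_j)-K_3(0,b_l)\|^2\big),\qquad h_{jj}=1 .
$$
Define
$$
\theta_{jl}=h_{jl}\max_{s}\sqrt{h_{ls}/h_{js}},
$$
so that $\theta_{jj}=1$. Let $\theta$ be the largest sum of the off-diagonal entries in a row or column of $(\theta_{jl})$.

**Lemma B.1 (Descent).** *If $\theta\le1/3$, the layer is monotone and has progress $1/2$, and its tie-free runs converge to fixed points of Lloyd's algorithm.*

*Proof.* Put $M_j=\sum_lh_{jl}N_l\ge N_j$ and $\rho_j=\|g_j\|/\sqrt{M_j}$. Let $\Delta_j$ be the displacement of center $j$. Let $\mathcal L$ be the current loss, and let $\mathcal L'$ be the cost of the new centers under the old assignment. The new loss is at most $\mathcal L'$, and
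$$
\mathcal L'-\mathcal L=\sum_j\big(N_j\|\Delta_j\|^2-2\langle g_j,\Delta_j\rangle\big)
\le\sum_j\frac{\|M_j\Delta_j-g_j\|^2}{M_j}-\sum_j\rho_j^2 .
$$
By (1), $M_j\Delta_j-g_j=\sum_{l\ne j}h_{jl}g_l$. For all cluster sizes we have $M_l/M_j\le\max_sh_{ls}/h_{js}$. Hence
$$
\frac{\|M_j\Delta_j-g_j\|}{\sqrt{M_j}}\le\sum_{l\ne j}h_{jl}\sqrt{M_l/M_j}\;\rho_l\le\sum_{l\ne j}\theta_{jl}\rho_l .
$$
A nonnegative matrix with row and column sums at most $\theta$ has spectral norm at most $\theta$. So
$$
\mathcal L'\le\mathcal L-(1-\theta^2)\sum_j\frac{\|g_j\|^2}{M_j},\tag{5}
$$
which proves monotonicity.

Taking $s=l$ shows that $h_{jl}\le\theta_{jl}^2$. With one point per cluster we therefore have $M_j\le1+\theta^2$, as well as $g_j=x_j-c_j$ and $\mathcal L'=\|F(X,C)-X\|^2$. Then (5) gives
$$
\mathcal L'\le\frac{2\theta^2}{1+\theta^2}\,\mathcal L\le\frac15\|C-X\|^2,
$$
which proves progress $1/2$.

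Finally, consider a tie-free run with losses $\mathcal L_t\downarrow\mathcal L_\infty$. Since $M_j\le n$, inequality (5) gives $\mathcal L_{t+1}\le\mathcal L_t-\frac8{9n}\sum_j\|g_j\|^2$. In particular $g_j\to0$. Also
$$
\mathcal L_t=\mathcal L_t^*+\sum_{j:N_j>0}\|g_j\|^2/N_j,
$$
where $\mathcal L_t^*$ is the cost of the current partition about its means. There are finitely many partitions, so $\mathcal L_t^*=\mathcal L_\infty$ for large $t$. From then on, $\mathcal L_t-\mathcal L_\infty$ shrinks by a factor of at most $1-\frac8{9n}$ per step. The $g_j$ and $\Delta_j$ thus decay geometrically, and the centers converge. An assignment that occurs infinitely often is a nearest-center assignment for the limit, and all its residual sums vanish there. ∎

For vectors $u_1,\dots,u_k$ and indices $j\ne l$ and $s$, write
$$
\Phi_u(j,l,s)=\|u_j-u_l\|^2+\langle u_j-u_l,u_s\rangle .
$$

**Lemma B.2 (Ternary labels).** *If $k\le3^p$, there are $\tilde u_1,\dots,\tilde u_k\in\mathbb R^{p+1}$ with $\Phi_{\tilde u}(j,l,s)>0$ for all $j\ne l$ and all $s$.*

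*Proof.* Take distinct $u_1,\dots,u_k\in\{-1,0,1\}^p$ with $u_1=0$. Since $u_j-u_l$ has integer entries,
$$
|\langle u_j-u_l,u_s\rangle|\le\|u_j-u_l\|_1\le\|u_j-u_l\|^2 .
$$
Thus $\Phi_u\ge0$. With $\beta=1/(13p)$ and a small $\xi>0$, put
$$
\tilde u_j=\big((1-\beta\xi^{2j})u_j,\ \xi^j\big).
$$
Strict inequalities persist for small $\xi$, so consider a triple with $\Phi_u(j,l,s)=0$. Let $i=\min\{j,l,s\}$ and $z=\xi^i$. Replacing $\tilde u_r$ by $(u_r,0)$ for all $r>i$ changes $\Phi_{\tilde u}(j,l,s)$ by $O(\xi z^2)$. It suffices to show that the resulting value $\Phi'$ is at least $\beta z^2$.

- If $i=s\notin\{j,l\}$, then $\Phi'=\beta z^2\|u_j-u_l\|^2\ge\beta z^2$.
- If $i=s=l$, then $\Phi_u=0$ means $\langle u_j,u_l\rangle=\|u_j\|^2$. So $\Phi'=\beta z^2\|u_j\|^2$, and $u_j\ne0$ because $j>l\ge1$.
- Otherwise $i=j$, or $i=l\ne s$. The last coordinate then contributes at least $z^2$. The contribution of the other coordinates expands into six signed inner products, and shrinking $u_i$ changes each by at most $2p\beta z^2$. So $\Phi'\ge(1-12p\beta)z^2=z^2/13\ge\beta z^2$. ∎

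*Proof of Theorem 2.1.* Apply Lemma B.2 with $p=\lceil\log_3k\rceil$. Let $R=\max_j\|\tilde u_j\|$ and
$$
b_j=\Big(\tilde u_j,\sqrt{R^2-\|\tilde u_j\|^2}\Big)\in\mathbb R^{p+2}.
$$
Let $K_3$ keep all label coordinates, and let $Q_3$ keep all of them but the last. The squared distance between query $j$ and key $l$ is $\|\tilde u_j\|^2+R^2-2\langle\tilde u_j,\tilde u_l\rangle$. Therefore
$$
h_{jl}=e^{2\gamma_3\langle\tilde u_j,\tilde u_l-\tilde u_j\rangle},\qquad
\frac{h_{jl}^2h_{ls}}{h_{js}}=e^{-2\gamma_3\Phi_{\tilde u}(j,l,s)} .
$$
It follows that $\theta\le k\exp(-\gamma_3\min\Phi_{\tilde u})$. Lemma B.1 applies once $\gamma_3$ is large enough.

For the two variants, concatenate $r$ labels from a base system with parameter $\theta_0$. The matrices $(h_{jl})$ and $(\theta_{jl})$ become $r$th tensor powers, and discarding labels cannot increase $\theta$. So $\theta\le(1+\theta_0)^r-1$, which is less than $1/3$ if $\theta_0\le1/(4r)$.

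The base $\{0,1\}$ with $Q_3=K_3$ has $\theta_0=e^{-\gamma_3/2}$, which gives item 1. The ternary base above with $3^p$ labels and $r=\lceil(\log_3k)/p\rceil$ gives item 2. ∎

## C Reducing an Arbitrary Layer to a Linear Model

For $N\in(0,\infty)^k$ write $\nu_a=N_a/\sum_lN_l$.

**Definition C.1.** A *linear model of dimension $D$* consists of $d\times d$ matrices $T$ and $W_{la}$ for $l,a\in[k]$, together with numbers
$$
w_{jl}=\exp\big(\langle q_j,\kappa_l\rangle+\phi_j+\psi_l\big),\qquad q_j,\kappa_l\in\mathbb R^D .
$$
None of these depends on $N$. They define a block matrix $G(N)$ by
$$
G_{ja}(N)=\sum_lP_{jl}(N)W_{la}+\nu_aT,\qquad P_{jl}(N)=\frac{N_lw_{jl}}{\sum_aN_aw_{ja}} .\tag{6}
$$
We require
$$
\|(I-G(N))^t\|_N\le\sqrt A\ \text{ for all }N\text{ and }t\ge0,\qquad\|I-G(\mathbf 1)\|\le1-\eta .\tag{7}
$$

Let $F$ be a soft-averaging layer or a map of the form (4), and assume that it is $A$-stable with progress $\eta$. For locations $Y=(y_1,\dots,y_k)$, let $F(Y,C;N)$ be its output when $y_l$ has multiplicity $N_l$. That is, every unnormalized attention weight on that point is multiplied by $N_l$. This expression is continuous in $N$ and unchanged when $N$ is rescaled. Every rational $N$ thus corresponds to an actual task.

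**Lemma C.1 (Linearization).** *If $C\in(0,1)^{d\times k}$ consists of distinct centers, then $F(C,C;N)=C$ for all $N$. Suppose also that $F(\cdot,\cdot;N)$ is differentiable at $(C,C)$, with derivative continuous in $N$. Then $G(N)=\partial_YF(C,C;N)$ satisfies (7).*

*Proof.* The task $Y=C$ has loss zero. By stability, $F(C,C;N)$ is a permutation of $C$ for rational $N$. By continuity this holds for all $N$, with one fixed permutation. Progress at $N=\mathbf 1$ shows that the permutation is the identity.

The identity $F(C,C;N)=C$ holds on an open set of configurations $C$. Differentiating it gives $\partial_CF=I-G(N)$. Fix an integer vector $N$ and a time $t$. Place the points at $C$ and start the centers at $C+e$. For small $e$ the run is tie-free up to time $t$, and
$$
C^{(t)}-C=(I-G(N))^te+o(\|e\|).
$$
The losses at times $0$ and $t$ are $\|e\|_N^2$ and $\|C^{(t)}-C\|_N^2$. This proves the first part of (7) for integer $N$, and hence for all $N$ by scaling and continuity. For the second part, apply the progress condition to points $C+e$ and centers $C$. ∎

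Hard heads can make $F$ discontinuous, so we must find places where Lemma C.1 applies. A *comparison* is the difference between the squared distances from one query of head 1, 2 or 4 to two of its keys. It is a polynomial in $(Y,C)$. Call $C$ *generic* if its centers are distinct and every comparison that is not the zero polynomial is nonzero at $(C,C)$. For generic $C$, the set selected by each hard head is constant near $(C,C)$.

**Lemma C.2 (Ties).** *Generic configurations are dense. At a generic configuration, a hard head 2 either selects one location for each query or selects all locations for each query.*

*Proof.* For density, we show that a nonzero comparison remains a nonzero polynomial after the substitution $Y=C$. This is clear for heads 2 and 4, whose comparisons involve only $Y$ or only $C$.

For head 1, take query $l$ and keys $j\ne j'$, named so that $j'\ne l$. After the substitution, the part that is quadratic in $c_{j'}$ is $\pm\|K_1(c_{j'},0)\|^2$. If the substituted polynomial is zero, then $K_1$ vanishes on the data coordinates. The comparison then depends on $y_l$ alone, so it was zero already.

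The same reasoning shows that a zero comparison in head 2 forces $K_2$ to vanish on the data coordinates. In that case all keys of head 2 coincide. Otherwise head 2 has no ties at a generic configuration. ∎

**Lemma C.3.** *The hypotheses of Theorem 4.1 yield a linear model of dimension $D$. The hypotheses of Theorem 3.1 yield a linear model of dimension $m$.*

*Proof.* In both cases the output has the form $F_j=R_j(C)+\sum_lP_{jl}v_l$, where $P_{jl}$ are the averaging weights and $v_l\in\mathbb R^d$ are the values.

We begin with an observation. Suppose that at some $(Y,C)$ the outputs, the values and the scores are all independent of $N$. Concentrating $N$ on location $l$ gives $v_l=F_j-R_j$, so all the values are equal. Since $\sum_lP_{jl}=1$, the derivatives of the weights then cancel, and at this $(Y,C)$,
$$
\partial_{y_a}F_j=\sum_lP_{jl}(N)\,\partial_{y_a}v_l .\tag{8}
$$

For the map (4), Lemma C.1 shows that the observation applies at $(C^*,C^*)$. The derivatives $\partial_{y_a}v_l$ do not depend on $N$. So (8) has the form (6) with $T=0$, and Lemma C.1 gives (7).

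For a layer, choose generic configurations $C^r\to0$ in $(0,1)^{d\times k}$. Pass to a subsequence on which the sets selected by the hard heads at $(C^r,C^r)$ do not depend on $r$. Freezing these sets defines a function $\tilde F(Y,C;N)$ that is smooth everywhere and agrees with $F$ near each $(C^r,C^r)$. Apply Lemma C.1 at $C^r$ and let $r\to\infty$. We obtain $\tilde F(0,0;N)=0$, and
$$
G(N):=\partial_Y\tilde F(0,0;N)
$$
satisfies (7).

It remains to check (6). At $(0,0)$ all point tokens vanish, so head 2 returns zero. Thus $z_l=V_1(0,\kappa_l)$, where $\kappa_l\in\mathbb R^m$ is an average of labels that does not depend on $N$. The unnormalized weights of head 3 are
$$
w_{jl}=\exp\big(-\gamma_3\|Q_3(0,b_j)-K_3V_1(0,\kappa_l)\|^2\big),
$$
which have the required form with $D=m$. The observation applies, so (8) holds for $\tilde F$.

Only head 2 can make $\partial_{y_a}v_l$ depend on $N$, and it does not do so if it selects single locations. By Lemma C.2, it is otherwise soft or selects all locations. Its weights at $Y=0$ are then $\nu_a$, and the derivatives of these weights multiply tokens that are zero. In every case $\partial_{y_a}v_l=W_{la}+\nu_aT$ for fixed matrices $W_{la}$ and $T$. Substituting into (8) gives (6). ∎

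*Proof of Proposition 4.2.* If $m=0$ or $\gamma_1<\infty$, then all the $z_l$ in the last proof coincide at $(0,0)$. Hence $P_{jl}(\mathbf 1)=1/k$, and all block rows of $G(\mathbf 1)$ are equal. So $G(\mathbf 1)$ is singular, which contradicts $\|I-G(\mathbf 1)\|<1$. ∎

## D Stable Linear Models Have Few Clusters

Fix a linear model of dimension $D$. By Lemma C.3, it suffices to prove (3) with $D$ in place of $m$.

**Lemma D.1.** *If $s\ne a$, then $W_{sa}=0$.*

*Proof.* Apply (7) with $t=1$ to vectors supported on block $a$. This gives $N_s\|G_{sa}(N)\|^2\le AN_a$. Keep $N_s=1$ and send all other entries of $N$ to zero. By (6), $G_{sa}(N)\to W_{sa}$. ∎

We may now write $W_l=W_{ll}$ and $G_{jl}(N)=P_{jl}(N)W_l+\nu_lT$. When $W_j$ and $W_l$ are nonzero, define
$$
h_{jl}=\frac{w_{jl}\|W_l\|}{w_{jj}\|W_j\|}.
$$

**Lemma D.2 (One heavy and two light clusters).** *Let $j,l,s$ be distinct. Suppose that $W_a\ne0$ and $h_{ab}\le1$ for all $a,b\in\{j,l,s\}$. Then*
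$$
\frac{h_{jl}^2h_{ls}}{h_{js}}\le49A .
$$

*Proof.* For $a\in\{j,l\}$ put $n_a=h_{as}/(2\|W_s\|)$. For small $\delta>0$, take $N_s=1$, $N_j=\delta n_j$ and $N_l=\delta n_l$, and let all other entries of $N$ equal $\delta^2$.

Write $G=G(N)$. By (7), the series
$$
(I+G/\delta)^{-1}=\sum_{t\ge0}\frac{\delta}{(1+\delta)^{t+1}}(I-G)^t
$$
converges. Its coefficients sum to one, so its $N$-norm is at most $\sqrt A$.

Fix $f$ supported on blocks $j$ and $l$, and let $e$ solve $e+Ge/\delta=f$. Then
$$
\sum_aN_a\|e_a\|^2\le A\delta\big(n_j\|f_j\|^2+n_l\|f_l\|^2\big).\tag{9}
$$
As $\delta\to0$, this gives $e_j,e_l=O(1)$ and $e_s=O(\delta^{1/2})$. All other blocks are $O(\delta^{-1/2})$.

Subtract block row $s$ of the equation from block row $a\in\{j,l\}$. The terms containing $T$ cancel, leaving
$$
e_a-e_s+\frac1\delta\sum_b(P_{ab}-P_{sb})W_be_b=f_a .
$$
The coefficient $P_{ab}-P_{sb}$ is $O(\delta)$ for $b=s$ and $O(\delta^2)$ for $b\notin\{j,l,s\}$. The corresponding terms therefore tend to zero. Every limit point of $(e_j,e_l)$ satisfies
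$$
e_a+\sum_{b\in\{j,l\}}n_b\Big(\frac{w_{ab}}{w_{as}}-\frac{w_{sb}}{w_{ss}}\Big)W_be_b=f_a\qquad(a=j,l).
$$

In the variables $\hat e_a=\sqrt{n_a}\,e_a$ and $\hat f_a=\sqrt{n_a}\,f_a$, this is the system $(I+S)\hat e=\hat f$ on $\mathbb R^{2d}$, where
$$
S_{ab}=\frac12\sqrt{\frac{h_{bs}}{h_{as}}}\,\big(h_{ab}-h_{as}h_{sb}\big)\frac{W_b}{\|W_b\|}.\tag{10}
$$
By (9), every $\hat f$ has a solution with $\|\hat e\|\le\sqrt A\,\|\hat f\|$. So $I+S$ is invertible, and
$$
\|\hat e\|\le\sqrt A\,\|(I+S)\hat e\|\qquad\text{for all }\hat e\in\mathbb R^{2d}.\tag{11}
$$

Put $\sigma=\|S_{jl}\|$. Since $0<h_{ab}\le1$, formula (10) gives $\|S_{jj}\|,\|S_{ll}\|\le\frac12$ and $\sigma\|S_{lj}\|\le\frac14$. Choose a unit vector $\hat e_l$ with $\|S_{jl}\hat e_l\|=\sigma$, and set
$$
\hat e_j=-(I+S_{jj})^{-1}S_{jl}\hat e_l .
$$
Then $\frac23\sigma\le\|\hat e_j\|\le2\sigma$. Block $j$ of $(I+S)\hat e$ is zero, and block $l$ has norm at most $\frac32+2\sigma\|S_{lj}\|\le2$. By (11), $\sigma\le3\sqrt A$.

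On the other hand, (10) gives $2\sigma\ge h_{jl}\sqrt{h_{ls}/h_{js}}-1$. Hence $h_{jl}\sqrt{h_{ls}/h_{js}}\le6\sqrt A+1\le7\sqrt A$. ∎

**Lemma D.3 (Packing).** *Let $J\subseteq[k]$ and $\lambda>0$. Suppose that $W_j\ne0$ for all $j\in J$, and that $h_{jl}\le e^{-\lambda}$ for all distinct $j,l\in J$. Then $|J|\le\big(3+\ln(49A)/\lambda\big)^D$.*

*Proof.* We may assume $|J|\ge2$. Put $E_{jl}=-\ln h_{jl}$ and $\Lambda=2+\ln(49A)/\lambda$. Let $H$ be the convex hull of $\{\kappa_s:s\in J\}$.

Fix distinct $j,l\in J$. By the form of $w$, there is an affine function $\chi$ with $\chi(\kappa_s)=E_{js}-E_{ls}$ for all $s\in J$. In particular $\chi(\kappa_l)=E_{jl}$ and $\chi(\kappa_j)=-E_{lj}$. For all other $s\in J$, Lemma D.2 gives
$$
\chi(\kappa_s)\le2E_{jl}+\ln(49A)\le\Lambda E_{jl}.
$$
Exchanging $j$ and $l$ gives $\chi(\kappa_s)\ge-\Lambda E_{lj}$. So $\chi(H)$ is an interval of length at most $\Lambda\big(\chi(\kappa_l)-\chi(\kappa_j)\big)$.

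It follows that $\kappa_j+H/\Lambda$ and $\kappa_l+H/\Lambda$ meet only within a level set of $\chi$. Since $\chi$ is not constant on $H$, they overlap in zero $D'$-dimensional volume, where $D'=\dim H\le D$. All $|J|$ translates lie in $(1+1/\Lambda)H$. Comparing volumes gives $|J|\le(\Lambda+1)^{D'}$. ∎

*Proof of Theorems 3.1 and 4.1.* We find a large set of clusters that interact weakly at $N=\mathbf 1$, and then bound its size.

Write $G=G(\mathbf 1)$ and $P=P(\mathbf 1)$, so that $G_{jl}=P_{jl}W_l+T/k$. Choose a unit vector $u$ with $\|Tu\|=\|T\|$, and put
$$
\tau=\frac{\|T\|}{k},\qquad\alpha=\frac{\eta^2e^{-\lambda}}8,\qquad\zeta=\frac{\alpha}{5(D+2)} .
$$
From $\|I-G\|\le1-\eta$ we get
$$
\|G_{ll}u\|\ge\eta,\qquad\|G_{ll}\|\le2,\qquad\sum_{j\ne l}\|G_{jl}u\|^2\le1 .
$$
Join distinct $j$ and $l$ by an edge if $\|G_{jl}u\|>\zeta$ or $\|G_{lj}u\|>\zeta$. This graph has at most $k/\zeta^2$ edges. By Turán's theorem, a graph on $k$ vertices with average degree $\bar d$ has an independent set of size at least $k/(1+\bar d)$. So there is an independent set $J$ with
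$$
|J|\ge k\zeta^2/3 .\tag{12}
$$

*Case 1: $\tau\le\alpha$.* For $l\in J$ we have
$$
\eta-\alpha\le P_{ll}\|W_lu\|\le P_{ll}\|W_l\|\le2+\alpha .
$$
For distinct $j,l\in J$ we have $P_{jl}\|W_lu\|\le\zeta+\tau\le2\alpha$. Since $\alpha\le\eta/8$,
$$
h_{jl}=\frac{P_{jl}}{P_{ll}}\cdot\frac{P_{ll}\|W_l\|}{P_{jj}\|W_j\|}\le\frac{2\alpha(2+\alpha)}{(\eta-\alpha)^2}\le\frac{8\alpha}{\eta^2}=e^{-\lambda}.
$$
Lemma D.3 gives $|J|\le(3+\ln(49A)/\lambda)^D$.

*Case 2: $\tau>\alpha$.* We claim that $|J|\le D+2$. Otherwise, restrict attention to $D+3$ indices of $J$ and put
$$
\omega_{jl}=P_{jl}\|W_lu\|=\|G_{jl}u-Tu/k\| .
$$
For $j\ne l$ we have $|\omega_{jl}-\tau|\le\zeta<\tau/2$. In particular $W_lu\ne0$, so all the $\omega_{jl}$ are positive. Also, for $j\ne l$,
$$
|\omega_{ll}-\omega_{jl}|=\|G_{ll}u-G_{jl}u\|\ge\eta-\zeta ,
$$
and hence $|\omega_{ll}-\tau|\ge\eta-2\zeta\ge\alpha$.

Consider the matrix with entries $\ln(\omega_{jl}/\tau)$. Its off-diagonal entries have absolute value at most $2\zeta/\tau$. Its diagonal entries have absolute value at least $\ln(1+\alpha/\tau)\ge\alpha/(2\tau)$. Since $2(D+2)\zeta<\alpha/2$, it is strictly diagonally dominant and has rank $D+3$.

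However, each entry is $\langle q_j,\kappa_l\rangle$ plus a term depending only on $j$ and a term depending only on $l$. So its rank is at most $D+2$. This contradiction proves the claim.

Since $D+2\le2\cdot3^D$, both cases give $|J|\le2(3+\ln(49A)/\lambda)^D$. By (12),
$$
k\le\frac{3|J|}{\zeta^2}\le\frac{9600(D+2)^2}{\eta^4}\,e^{2\lambda}\left(3+\frac{\ln(49A)}{\lambda}\right)^D,
$$
which implies (3). ∎
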